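# Observability of Volatility from High-Frequency Option Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the high-frequency increments of an option-based variance estimator can replace those of the spot variance. The log-price is an Itô semimartingale obeying the usual local bounds, and its jumps either have finite variation or have a compensator that is regular in time. The estimator is formed from the conditional characteristic function, computed from exact prices of options with shrinking tenor. We show that the sum of squared errors in its increments vanishes, uniformly over the sampling frequency, if and only if the spot variance is a Dirichlet process, that is, a quasi-left-continuous semimartingale plus a process of zero quadratic variation. No dynamics are imposed on the coefficients of volatility, and the pricing measure may be any measure equivalent to the physical one. If volatility does not jump at predictable times, the increments of the estimator are moreover asymptotically the same under all pricing measures, even when volatility is rough. Finite variation is the exact condition on price jumps under which the estimator tolerates an arbitrary bounded jump intensity. For continuous prices and positive Itô semimartingale volatility with a moment bound, the positive result extends to at-the-money Black–Scholes implied variance.

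## 1. Introduction

Index options now expire every day and are quoted throughout the day. Let $x$ be the log-price of the underlying asset, and let $O_{t,\tau}(y)$ be the time-$t$ price of the out-of-the-money option with log-strike $y$ and expiration date $\tau$. With zero interest and dividends, the spanning formula of Carr and Madan (2001) gives

$$\mathbb E^{\mathbb Q}_t[e^{i\xi(x_\tau-x_t)}]=1-(\xi^2+i\xi)e^{-x_t}\int_{\mathbb R}e^{(i\xi-1)(y-x_t)}O_{t,\tau}(y)\,dy,\tag{1.1}$$

where $\mathbb Q$ is the pricing measure. When $\tau-t$ is of a small order $T$ and $\xi$ is of order $T^{-1/2}$, the modulus of (1.1) is close to $e^{-\xi^2(\tau-t)c_t/2}$, where $c_t$ is the spot variance. Solving for $c_t$ yields the estimator of Todorov (2019).

The appeal of intraday option data is that the *increments* of this estimator might be used as if they were increments of $c$. Convergence of levels does not justify this. The sampling interval $\Delta_n$ is far shorter than $T$, so the error in the level can be much larger than the increment one wants to measure.

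Chong and Todorov (2023) overcome this difficulty by a higher-order expansion. They assume that, under $\mathbb Q$, the coefficients of $x$ are Itô semimartingales, that their coefficients are too, and so on through $N\ge3$ hidden layers. Each increment then carries a remainder of order $T^{N/2}$, so more layers are needed as sampling becomes finer. Their expansion underlies their test for infinite variation volatility jumps and the estimators of Chong and Todorov (2024). It leaves open which feature of a model actually makes volatility observable.

This paper answers that question, with error measured by the sum of squared errors in the increments over a fixed time span. We impose the usual local bounds on $x$ under the physical measure only. Price jumps may have a finite variation part with arbitrary dynamics, and a part of any activity whose compensator is regular in time. Under these conditions, Theorem 3.1 states that *the error vanishes, uniformly over sampling frequencies, if and only if $c$ is a Dirichlet process.* Every Itô semimartingale qualifies, whatever its coefficients. Rough volatility and volatility that jumps at predictable times do not.

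The result holds for every equivalent pricing measure, which reflects a more general fact. If $c$ does not jump at predictable times, any two pricing measures produce asymptotically the same increments (Theorem 3.2). This needs neither the Dirichlet property nor the additional condition on price jumps.

We also show that the restriction to finite variation is sharp for this estimator when nothing is known about the dynamics of the jump intensity (Theorem 5.1). For continuous prices and positive Itô semimartingale volatility with a moment bound, at-the-money implied variance also has the increments of $c$ (Theorem 4.2). Under global bounds and mean-square regularity of the coefficients, we obtain a rate that does not deteriorate as $\Delta_n\to0$ (Theorem 4.3).

Three lines of earlier work are related.

- Short-tenor limits at a fixed time are known in great generality; see Muhle-Karbe and Nutz (2011), Bentata and Cont (2012) and Chong and Todorov (2022). They do not control increments when $\Delta_n\ll T$.
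- Durrleman (2010) links implied and spot volatility dynamics under regularity conditions near expiry. Fukasawa (2026) derives the short-maturity skew stickiness ratio in local volatility models.
- For return data, Liu (2026) finds that finite variation is the threshold for estimating volatility of volatility at the jump-free rate when the compensator varies arbitrarily. Our counterexample shares with that paper the use of a jump intensity that reacts to the price.

Our proofs do not expand individual increments. An option price is a martingale until expiration, so the errors in *all* its increments are controlled by the drift of *one* approximating process. This is the a priori estimate for backward equations (El Karoui et al., 1997), applied to an Itô decomposition of the price of the kind used by Alòs (2012). Its linear prototype is Meyer's theorem on approximate Laplacians (Dellacherie and Meyer, 1982, Chapter VII). We need a version that survives localization although conditional expectations are not local, and this is Proposition 6.1.

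Our results are of law-of-large-numbers type. They do not reproduce the explicit higher-order terms of Chong and Todorov (2023), and we prove no central limit theorem.

Section 2 presents the setting and Section 3 the main theorems. Section 4 contains applications, and Section 5 discusses sharpness. The proofs are in Sections 6 and 7, with three technical lemmas proved in the appendix.

## 2. Model and Assumptions

On a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions, let $x$ be an Itô semimartingale. Its drift is $\alpha_t$, relative to the truncation function $h(z)=z\mathbf 1_{\{|z|\le1\}}$. Its continuous martingale part $x^c$ satisfies $d\langle x^c\rangle_t=c_t\,dt$, and its jump compensator is $\nu_t(dz)\,dt$. The filtration is otherwise arbitrary.

We write $\mathcal Q$ for the set of probability measures equivalent to $\mathbb P$. Formula (1.1) requires $e^x$ to be a $\mathbb Q$-martingale, but our main theorems hold for all $\mathbb Q\in\mathcal Q$.

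### 2.1. Dirichlet Processes

Let $L\in\mathbb N$. For a partition $\pi=(t_i)$ of $[0,L]$ with mesh $|\pi|$ and a process $X$, put $\Delta_iX=X_{t_i}-X_{t_{i-1}}$ and

$$RV_\pi(X)=\sum_i|\Delta_iX|^2,\qquad \rho_L(X)=\limsup_{|\pi|\to0}\mathbb E[RV_\pi(X)^{1/2}\wedge1],$$

where the limit runs over deterministic partitions. The functional $\rho_L$ is subadditive, and it equals $\mathbb E[[X]_L^{1/2}\wedge1]$ for a semimartingale. For any càdlàg $X$, Fatou's lemma gives

$$\mathbb E\Big[\Big(\sum_{t\le L}|\Delta X_t|^2\Big)^{1/2}\wedge1\Big]\le\rho_L(X).\tag{2.1}$$

Recall that a process is *quasi-left-continuous* if it a.s. does not jump at any predictable time.

**Definition 2.1.** An adapted càdlàg process $c$ is a *Dirichlet process* if for every $L$ there is a quasi-left-continuous semimartingale $Y$ with $\rho_L(c-Y)=0$.

This is a local version, allowing jumps, of the notion of Föllmer (1981); see Coquet et al. (2006) for variants. It is unchanged if $\mathbb P$ is replaced by any $\mathbb Q\in\mathcal Q$. The class contains all Itô semimartingales and their sums with fractional Brownian motions of Hurst index $H>1/2$. It excludes the exponential of a fractional Brownian motion with $H<1/2$, whose realized variance diverges. By (2.1), it also excludes every process that jumps at a predictable time.

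### 2.2. Assumptions for Main Theorems

**Assumption 1.** The process $c$ is adapted and càdlàg. For every $L$, almost surely,

$$\sup_{t\le L}|\alpha_t|<\infty,\qquad\lim_{\epsilon\to0}\sup_{t\le L}\int(z^2\wedge\epsilon^2)\,\nu_t(dz)=0.$$

This follows from the basic Assumption (H) of Jacod and Protter (2012). It restricts neither jump activity nor the roughness of volatility.

**Assumption 2.** We have $\nu=\nu'+\nu''$ for nonnegative predictable kernels with the following properties.

1. For every $L$, $\int_0^L\big(\int(|z|\wedge1)\nu'_t(dz)\big)^2dt<\infty$ a.s.
2. Let $\varphi_t(\xi)=\int(e^{i\xi z}-1-i\xi h(z))\nu''_t(dz)$. There is a localizing sequence $(T_m)$ such that for all $m$ and $K$, as $\xi\to\infty$,
$$\sup_{0\le t-s\le K/\xi^2}\mathbb E\big[|\varphi_t(\xi)-\varphi_s(\xi)|^2\mathbf 1_{\{t<T_m\}}\big]=o(\xi^2).$$

**Example 2.2.** Let $\nu''_t$ be the image of $\lambda(t,v)F(dv)$ under $v\mapsto\gamma(t,v)$, where $0\le\lambda\le1$, $|\gamma(t,v)|\le J(v)\le1$ and $\int J^2dF<\infty$. Suppose that

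$$\|\gamma(t,v)-\gamma(s,v)\|_{L^2}\le KJ(v)|t-s|^{1/2},\qquad\|\lambda(t,v)-\lambda(s,v)\|_{L^2}\le K|t-s|^{1/2}.$$

Then $\|\varphi_t(\xi)-\varphi_s(\xi)\|_{L^2}\le C|t-s|^{1/2}\int\xi J(1\wedge\xi J)\,dF$, and the integral is $o(\xi^2)$. Part 2 therefore allows jumps of any activity whose size and intensity vary like Itô semimartingales.

### 2.3. The Estimator

Fix $u>0$. For $T=1/n$, put

$$s_k=kT,\quad\tau_k=s_k+2T,\quad I_k=[s_k,\tau_k],\quad\xi=u/\sqrt T,\quad a_k(t)=\tfrac12\xi^2(\tau_k-t).$$

During the window $[s_k,s_{k+1}]$ we use the options expiring at $\tau_k$. On that window, $u^2/2\le a_k\le u^2$. For $\mathbb Q\in\mathcal Q$, define

$$M^k_t=\mathbb E^{\mathbb Q}_t[e^{i\xi x_{\tau_k}}],\qquad V^k_t=-\frac{\log(|M^k_t|\vee T)}{a_k(t)}.\tag{2.2}$$

The floor $T$ only keeps the logarithm finite. Chong and Todorov (2023) let the frequency vary with the time to maturity. We keep it fixed, so that $M^k$ is the value of a static portfolio.

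Increments are always taken within one expiration date. Accordingly, $V=V^{\mathbb Q}$ denotes the process that starts at $V^0_0$ and has the increments of $V^k$ on $[s_k,s_{k+1}]$. It is a semimartingale, and it depends on $T$ and $u$.

A *sampling scheme* on $[0,L]$ is a nondecreasing sequence of stopping times that starts at $0$, passes through every $s_k\le L$, and is eventually equal to $L$. There is no lower bound on its spacings.

## 3. The Main Theorems

**Theorem 3.1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) The spot variance $c$ is a Dirichlet process.*

*(b) For all $\mathbb Q\in\mathcal Q$, $u>0$ and $L$,*
$$\lim_{T\to0}\sup_\pi\mathbb E[RV_\pi(V-c)\wedge1]=0,\tag{3.1}$$
*where the supremum is over deterministic sampling schemes on $[0,L]$.*

*(c) For some $\mathbb Q\in\mathcal Q$, for $u=1$ and $u=2$, and for all $L$, we have $\rho_L(V-c)\to0$ as $T\to0$.*

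*(d) For every $L$ there are quasi-left-continuous semimartingales $Y^m$ with $\rho_L(Y^m-c)\to0$.*

*If $c$ is a quasi-left-continuous semimartingale, then (3.1) holds with the supremum over all sampling schemes.*

Statement (d) shows that the characterization does not depend on our choice of estimator. Suppose that $\mathbb F$ is quasi-left-continuous, as is the case when it is generated by Brownian motions and homogeneous Poisson random measures. Then every smooth function of time and finitely many option prices is a quasi-left-continuous semimartingale. If any sequence of such indices tracks $c$ in the sense of (d), so does (2.2).

The next theorem also covers models in which volatility is not observable.

**Theorem 3.2.** *Suppose that Assumption 1 holds and that $c$ is quasi-left-continuous. Then for all $\mathbb Q,\mathbb Q'\in\mathcal Q$, $u>0$ and $L$,*

$$\lim_{T\to0}\sup_\pi\mathbb E[RV_\pi(V^{\mathbb Q}-V^{\mathbb Q'})\wedge1]=0,$$

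*where the supremum is over all sampling schemes on $[0,L]$.*

The realized variances of $V^{\mathbb Q}$ and $V^{\mathbb Q'}$ may both diverge as $T\to0$, yet that of their difference vanishes. In the limit, risk premia neither create nor hide movements of the estimator.

**Remark 3.3.** Quasi-left-continuity cannot be dropped from Theorem 3.2. If volatility makes a jump of uncertain size at a scheduled announcement, formula (6.7) below shows that the jump of $V$ depends on the $\mathbb Q$-distribution of that size.

## 4. Application to Option-based Volatility Estimators

Theorem 3.1 transfers laws of large numbers from the latent variance to option data.

**Corollary 4.1.** *Suppose that Assumptions 1 and 2 hold and that $c$ is a Dirichlet process. Let $t_i=i\Delta_n$, where $T/\Delta_n$ is any sequence of positive integers. Suppose that $|f(y,z)-f(y',z)|\le C|y-y'|(1+|y|+|y'|+|z|)$. Then for every $\mathbb Q\in\mathcal Q$, as $T\to0$,*

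$$\Delta_n\sum_{t_i\le L}\Big|f\Big(\frac{\Delta_iV}{\sqrt{\Delta_n}},\frac{\Delta_ix}{\sqrt{\Delta_n}}\Big)-f\Big(\frac{\Delta_ic}{\sqrt{\Delta_n}},\frac{\Delta_ix}{\sqrt{\Delta_n}}\Big)\Big|+\max_{t_i\le L}|\Delta_iV-\Delta_ic|\stackrel{\mathbb P}{\longrightarrow}0.$$

*The same holds if the values (1.1) are observed with errors whose sum of squared moduli tends to zero in probability.*

The choices $y^2$, $yz$ and $e^{iUy}$ for $f$ give the realized variance of variance, the realized leverage and the empirical characteristic function of variance increments. The statement about the maximum recovers individual volatility jumps.

Next we consider the most widely quoted volatility measure. Let $\Sigma^k_t$ be the Black–Scholes implied variance at time $t$ of the put with strike $e^{x_t}$ and expiration $\tau_k$. Construct $\Sigma$ from the $\Sigma^k$ as $V$ was constructed from the $V^k$.

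**Theorem 4.2.** *Suppose that, under $\mathbb Q$, the price $e^x$ is a continuous local martingale and $c$ is an Itô semimartingale with locally bounded characteristics. Suppose further that $c$ is locally bounded away from zero and that $\mathbb E^{\mathbb Q}[\sup_{t\le L}c_t^3]<\infty$ for all $L$. Then for every $L$,*

$$\lim_{T\to0}\sup_\pi\mathbb E[RV_\pi(\Sigma-c)\wedge1]=0,$$

*where the supremum is over all sampling schemes on $[0,L]$.*

Volatility jumps of any activity are allowed here, and the coefficients of $c$ need not be continuous in any sense.

For a rate, suppose that $(x,c)$ is an Itô semimartingale under $\mathbb Q$ and that $c$ is bounded. Under $\mathbb Q$, let $\alpha^{\mathbb Q}_t$ be the drift of $x$, and let $b_t$ and $\eta_t$ be the untruncated drift and the diffusive variance of $c$. Let $\ell_t$ be the diffusive covariance and $\bar\nu_t(dz,dy)\,dt$ the jump compensator of $(x,c)$. Put

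$$\Phi_t(\xi,a)=i\xi(\alpha^{\mathbb Q}_t-a\ell_t)+\int\big((e^{i\xi z}-1)e^{-ay}-i\xi h(z)\big)\bar\nu_t(dz,dy).$$

**Theorem 4.3.** *Suppose that for some $r\in[1,2)$ and $K<\infty$,*

$$c_t+|b_t|+\eta_t+\int(|z|^r\wedge1+y^2)\,\bar\nu_t(dz,dy)\le K,\qquad\mathbb E^{\mathbb Q}|\Phi_t(\xi,a)-\Phi_s(\xi,a)|^2\le K\xi^{2r}|t-s|$$

*for all $s,t\ge0$, $\xi\ge u$ and $a\in[0,u^2]$. Then every sampling scheme on $[0,L]$ with mesh at most $\Delta_n$ satisfies*

$$\mathbb E^{\mathbb Q}[RV_\pi(V-c)\wedge1]\le C\big(T^{2-r}+\Delta_nT^{-r/2}\big),$$

*where $C$ depends only on $K$, $u$ and $L$.*

The condition on $\Phi$ holds, for example, in the following situation: $\alpha^{\mathbb Q}$ and $\ell$ are $\frac12$-Hölder in $L^2$, price jumps are as in Example 2.2 with $\int J^rdF<\infty$, and variance jump sizes obey the same bounds with a square-integrable envelope.

For $r=1$, the bound is $T+\Delta_n/\sqrt T$. By comparison, squaring and summing the remainders in Corollary 4.2 of Chong and Todorov (2023) gives the order $T+T^N/\Delta_n+o(\Delta_n/T)$.

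## 5. Sharpness of the Assumptions

**Theorem 5.1.** *Let $F$ be a Lévy measure. Statement (b) of Theorem 3.1 holds for every $x$ that satisfies Assumption 1 with $\nu_t\le F$ and Dirichlet spot variance if and only if $\int(|z|\wedge1)F(dz)<\infty$.*

*If the integral diverges, then for each $u>0$ there is such an $x$ with $c\equiv1$ and $e^x$ a martingale for which, with $\mathbb Q=\mathbb P$, we have $[V]_1\to\infty$ in probability along a sequence $T\to0$.*

Theorem 3.1 also cannot be given a rate, however many hidden layers are assumed locally.

**Proposition 5.2.** *Let $u>0$ and $0<\epsilon(T)\to0$. There is a continuous martingale $e^x$ whose spot variance is bounded and has $C^\infty$ paths such that, with $\mathbb Q=\mathbb P$, we have $[V-c]_1/\epsilon(T)\to\infty$ a.s. along a sequence $T\to0$.*

A rate therefore requires some control that is not local, such as the bounds in Theorem 4.3.

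## 6. Proofs for Section 3

We take $L=1$, since other horizons are treated identically. Thus $0\le k<n$, and all times lie in $[0,2]$. We write $c^*=\sup_{t\le2}c_t$. Statements such as (3.1) do not depend on which measure in $\mathcal Q$ is used for the outer expectation.

For a sampling scheme, put $t^k_i=(t_i\vee s_k)\wedge s_{k+1}$, and let $\Delta^k_i$ denote the increment from $t^k_{i-1}$ to $t^k_i$. The *drift* of a special semimartingale is its predictable finite variation part.

### 6.1. Preliminary Estimates

**Proposition 6.1.** *Work under $\mathbb Q$. Let $G^k$ be complex semimartingales on $I_k$ with $|G^k|\le K$ for some $K\ge1$ and with $G^k_{\tau_k}=e^{i\xi x_{\tau_k}}$. Let $D^k$ be their drifts, and put*

$$\delta=\sum_k\Big(\int_{I_k}|dD^k|\Big)^2,\qquad U^k=V^k+\frac{\log|G^k|}{a_k}.$$

*For $2T\le\kappa\le1$, let $\Omega_\kappa$ be the event that $|G^k|\ge\kappa$ on $[s_k,s_{k+1}]$ for all $k$. Then for every sampling scheme,*

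$$\mathbb E\Big[\mathbf 1_{\Omega_\kappa}\Big(1\wedge\sum_{k,i}|\Delta^k_iU^k|^2\Big)\Big]\le CK^2\kappa^{-4}\,\mathbb E[\delta\wedge1],$$

*where $C$ depends only on $u$.*

*Proof. Step 1.* Let $R^k=M^k-G^k$ and

$$\Xi=\sum_k\Big(\sup_{I_k}|R^k|^2+\sum_i|\Delta^k_iR^k|^2+\sum_i|R^k_{t^k_{i-1}}|^2|\Delta^k_iM^k|^2\Big).$$

We claim that $\mathbb E[\Xi\wedge1]\le CK^2\mathbb E[\delta\wedge1]$.

Let $v^k_t$ be the variation of $D^k$ on $I_k\cap[0,t]$, and let $S$ be the first time at which $\sum_k(v^k_t)^2\ge1$. Then $\mathbb Q(S<\infty)\le\mathbb E[\delta\wedge1]$. The jumps of $D^k$ are predictable projections of those of $G^k$, so they are bounded by $2K$. At most two of the $v^k$ jump at any one time. Hence $\sum_k(v^k_S)^2\le16K^2(\delta\wedge1)$. Put

$$\zeta_k=v^k_S+2K\mathbf 1_{\{s_k\le S<\tau_k\}}.$$

The time $S$ belongs to at most two of the intervals $[s_k,\tau_k)$, which is why localization is harmless. We obtain

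$$\sum_k\mathbb E[\zeta_k^2]\le48K^2\,\mathbb E[\delta\wedge1].\tag{6.1}$$

Fix $k$, and let $\widetilde R_t=R^k_{t\wedge S}\mathbf 1_{\{S\ge s_k\}}$ and $\widetilde D_t=D^k_{t\wedge S}$, with $D^k=0$ up to $s_k$. Then $\widetilde R+\widetilde D$ is a bounded martingale on $I_k$. Because $R^k_{\tau_k}=0$, its terminal value is at most $\zeta_k$ in modulus. Doob's inequality and orthogonality of martingale increments give

$$\mathbb E[\sup|\widetilde R|^2]\le9\mathbb E[\zeta_k^2],\qquad\mathbb E\Big[\sum_i|\Delta^k_i\widetilde R|^2\Big]\le4\mathbb E[\zeta_k^2].$$

Let $R^*_j=\max_{i\le j}|\widetilde R_{t^k_i}|^2$ and $R^*_{-1}=0$. Since $|M^k|\le1$, we have $\mathbb E_{t^k_j}[\sum_{i>j}|\Delta^k_iM^k|^2]\le1$. Summation by parts yields

$$\mathbb E\Big[\sum_iR^*_{i-1}|\Delta^k_iM^k|^2\Big]=\mathbb E\Big[\sum_j(R^*_j-R^*_{j-1})\sum_{i>j}|\Delta^k_iM^k|^2\Big]\le9\mathbb E[\zeta_k^2].$$

As $\widetilde R=R^k$ on $\{S=\infty\}$, the claim follows from (6.1).

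*Step 2.* On $\Omega_\kappa\cap\{\Xi\le\kappa^2/4\}$, we have $|R^k/G^k|\le1/2$ and $|M^k|\ge T$ on the $k$th window. Hence $U^k=-a_k^{-1}\log|1+R^k/G^k|$. Using $G^k=M^k-R^k$, we find

$$|\Delta^k_i(R^k/G^k)|\le2\kappa^{-1}|\Delta^k_iR^k|+\kappa^{-2}|R^k_{t^k_{i-1}}||\Delta^k_iM^k|.$$

The function $\log|1+z|$ is Lipschitz on $\{|z|\le1/2\}$. On the window, $1/a_k$ is bounded by $2u^{-2}$ and has variation $u^{-2}$. So $\sum_{k,i}|\Delta^k_iU^k|^2\le C\kappa^{-4}\Xi$ on this event. Finally, $\mathbb Q(\Xi>\kappa^2/4)\le4\kappa^{-2}\mathbb E[\Xi\wedge1]$. ∎

For functions $f_k$ on $I_k$, define

$$\mathcal N(f_k)^2=\sum_k\Big(\int_{I_k}|f_k(t)|\,dt\Big)^2\le2T\sum_k\int_{I_k}|f_k(t)|^2dt.\tag{6.2}$$

For a function $\gamma$ on $[0,2]$, let $\bar\gamma_k=T^{-1}\int_{(s_k-T)\vee0}^{s_k}\gamma_t\,dt$. If $\gamma$ is progressive, then $\bar\gamma_k$ is known at time $s_k$.

**Lemma 6.2.** *(i) If $\gamma\in L^2[0,2]$, then $\sum_k\int_{I_k}|\gamma_t-\bar\gamma_k|^2dt\to0$. Consequently, $\mathcal N(\xi(\gamma-\bar\gamma_k))\to0$.*

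*(ii) If $A$ is càdlàg and $\rho_2(A)=0$, then $\mathcal N(\xi^2(A-A_{s_k}))\to0$ in probability.*

**Lemma 6.3.** *Grant Assumption 1 and work under any measure in $\mathcal Q$, with $x^c$ the continuous martingale part under that measure. For each $T$, let $S$ be a stopping time and $\tau$ an $\mathcal F_S$-measurable time with $S\le\tau\le(S+2T)\wedge2$. Suppose that $c$ is quasi-left-continuous or that $S$ does not depend on $T$. Let $M_t=\mathbb E_t[e^{i\xi x_\tau}]$. Then the following hold as $T\to0$.*

*(i) $e^{-i\xi x_S}M_S-e^{-\xi^2(\tau-S)c_S/2}\to0$ in probability.*

*(ii) For fixed $K$ and $X=\int\mathbf 1_{\{c_-\le K+1\}}dx^c$,*
$$\mathbb E\Big[\Big|M_\tau-M_S-i\xi\int_S^\tau M_-\,dX\Big|^2\mathbf 1_{\{c_S\le K\}}\Big]\to0.$$

The next lemma is a version, for predictable brackets, of an inequality of Yor (1985). For complex $H$, we write $\langle H\rangle=\langle\Re H\rangle+\langle\Im H\rangle$.

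**Lemma 6.4.** *Let $H$ be a complex and $Z$ a real square-integrable martingale on $[s,\tau]$. If $\mathbb E_t[\langle H\rangle_\tau-\langle H\rangle_t]\le\epsilon$ for all $t$, then*

$$\mathbb E\Big[\Big(\int_s^\tau|d\langle H,Z\rangle|\Big)^2\Big]\le4\epsilon\,\mathbb E[(Z_\tau-Z_s)^2].$$

We also use Girsanov's theorem (Jacod and Shiryaev, 2003, Theorem III.3.24). Let $Z$ be the density process of $\mathbb Q$ with respect to $\mathbb P$. There are predictable $\theta_t$ and $\vartheta(t,z)\ge0$, with $d\langle x^c,Z\rangle=Z_-\theta\,dt$, such that the $\mathbb Q$-characteristics of $x$ are

$$\alpha_t+\theta_t+\int h(z)(\vartheta(t,z)-1)\nu_t(dz),\qquad c_t,\qquad\vartheta(t,z)\nu_t(dz).$$

Moreover, almost surely,

$$\int_0^2(\theta_t^2+g_t)\,dt<\infty,\qquad\text{where }g_t=\int\big((\vartheta-1)^2\wedge|\vartheta-1|\big)\nu_t(dz).\tag{6.3}$$

For $\theta$, this follows from the Kunita–Watanabe inequality and $c^*<\infty$. For $g$, note that $\vartheta-1$ is the conditional mean of the jump of the local martingale $\int Z_-^{-1}dZ$, given the past and the jump of $x$. The bound then follows from Jensen's inequality for the convex function equal to $y^2$ on $[-1,1]$ and to $2|y|-1$ elsewhere.

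### 6.2. Proof of Theorem 3.1

*Proof that (a) implies (b).* We work under $\mathbb Q$. Write $c=Y+A$, where $Y$ is a quasi-left-continuous semimartingale and $\rho_2(A)=0$. By (2.1), $A$ is continuous on $[0,2]$.

*Step 1: the approximating process.* By the Kunita–Watanabe inequality, $d\langle x^c,Y^c\rangle=\ell_t\,dt$ with $\ell\in L^2[0,2]$ a.s. By (6.3) and Assumption 2, the process $\beta_t=\alpha_t+\theta_t-\int h\,d\nu'_t$ is in $L^2[0,2]$ as well.

Let $S_k$ be the first time after $s_k$ at which $|A_t-A_{s_k}|\ge1$, and put $c^k_t=c_{s_k}+Y_{t\wedge S_k}-Y_{s_k}$. Then $-1\le c^k\le c^*+1$ on $I_k$. Define

$$G^k_t=\exp\Big(i\xi x_t-a_k(t)c^k_t+\int_t^{\tau_k}f_k(s)\,ds\Big),\qquad f_k(s)=\varphi_{s_k}(\xi)+i\xi(\bar\beta_k-a_k(s)\bar\ell_k).$$

Let $w=\sup_{t\le2}\int|e^{i\xi z}-1|^2\nu_t(dz)$. Assumption 1 gives $Tw\to0$ a.s. Since $-w/2\le\Re f_k\le0$,

$$e^{-u^2(c^*+1)-Tw}\le|G^k|\le e^{u^2}.\tag{6.4}$$

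*Step 2: its drift.* We may restrict attention to the event that $S_k>\tau_k$ for all $k$, whose probability tends to one. There $c^k_t-c_t=-(A_t-A_{s_k})$.

Let $B$ be the first characteristic of $Y$, and let $\bar\nu(dt,dz,dy)$ be the jump compensator of $(x,Y)$. By Itô's formula, $dD^k_t/G^k_{t-}$ equals

$$\Big(i\xi(\beta_t-\bar\beta_k)-i\xi a_k(t)(\ell_t-\bar\ell_k)-\tfrac12\xi^2(A_t-A_{s_k})+\varphi_t(\xi)-\varphi_{s_k}(\xi)+r_t\Big)dt+d\Theta^k_t,\tag{6.5}$$

where, writing $a=a_k(t)$,

$$\begin{aligned}r_t&=\int(e^{i\xi z}-1)\nu'_t(dz)+\int(e^{i\xi z}-1)(\vartheta-1)\nu_t(dz),\\ d\Theta^k_t&=-a\,dB_t+\tfrac12a^2d\langle Y^c\rangle_t+\int(e^{-ay}-1+ah(y))\,\bar\nu(dt,dz,dy)\\&\quad+\int(e^{i\xi z}-1)(e^{-ay}-1)\,\bar\nu(dt,dz,dy).\end{aligned}$$

*Step 3: $\delta\to0$ in probability.* Lemma 6.2 handles the first three terms of (6.5). By (6.2) and Assumption 2,

$$\mathbb E^{\mathbb P}\big[\mathcal N(\varphi(\xi)-\varphi_{s_k}(\xi))^2\mathbf 1_{\{T_m>2\}}\big]\le4T\,o(\xi^2)\to0.$$

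The first integral in $r_t$, divided by $\xi$, tends to zero for almost every $t$. For $\xi\ge1$, this ratio is bounded by $2\int(|z|\wedge1)\nu'_t(dz)$. Its contribution therefore vanishes by (6.2) and dominated convergence.

The second integral in $r_t$ is at most $\sqrt{wg_t}+2g_t$ in modulus, as one sees by splitting at $|\vartheta-1|=1$. We have

$$\mathcal N(\sqrt{wg})^2\le4Tw\int_0^2g_t\,dt\to0,\qquad\mathcal N(g)^2\le2\max_k\int_{I_k}g_t\,dt\int_0^2g_t\,dt\to0.$$

To bound $\Theta^k$, consider the finite random measure

$$\Lambda(dt)=|dB_t|+d\langle Y^c\rangle_t+\int(y^2\wedge1)\,\bar\nu(dt,dz,dy)$$

on $[0,2]$. It has no atoms because $Y$ is quasi-left-continuous. Since $\Delta Y=\Delta c$, the measure $\bar\nu$ is carried by $\{y\ge-c^*\}$. Also, $\int|e^{i\xi z}-1|^2\vartheta\,\nu_t(dz)\le2w+4g_t$. By the Cauchy–Schwarz inequality, with $C$ depending on $u$ and $c^*$,

$$\Big(\int_{I_k}|d\Theta^k|\Big)^2\le C\Lambda(I_k)\Big(\Lambda(I_k)+Tw+\int_{I_k}g_t\,dt\Big).$$

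The last factor tends to zero uniformly in $k$, and $\sum_k\Lambda(I_k)\le2\Lambda([0,2])$. Hence $\delta\to0$ in probability.

*Step 4: conclusion.* On the event of Step 2, the process

$$-\frac{\log|G^k_t|}{a_k(t)}=c^k_t-\frac{2\Re\varphi_{s_k}(\xi)}{\xi^2}$$

has the increments of $Y$. By Proposition 6.1 and (6.4), $\mathbb E[RV_\pi(V-Y)\wedge1]\to0$ uniformly over all sampling schemes. Every scheme has mesh at most $T$, so $RV_\pi(A)\to0$ in probability uniformly over the deterministic ones. This proves (b). The last assertion of the theorem is the case $A=0$. ∎

*Proof that (b) implies (c).* Let $|\pi|<T$, and let $\pi'$ be obtained from $\pi$ by adding the points $s_k$. Each interval of $\pi$ is split at most once, so $RV_\pi\le2RV_{\pi'}$. ∎

*Proof that (c) implies (d).* By (2.1), for $u=1$ and $u=2$,

$$\sum_{t\le1}(\Delta V_t-\Delta c_t)^2\stackrel{\mathbb P}{\longrightarrow}0.\tag{6.6}$$

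We first show that $c$ is quasi-left-continuous. Let $S$ be a predictable time with values in $(0,1]$. Choose $k$ with $S\in(s_k,s_{k+1}]$, and put $a=a_k(S)$. Both $k$ and $a$ are $\mathcal F_{S-}$-measurable.

Lemma 6.3(i) gives $e^{-i\xi x_S}M^k_S=e^{-ac_S}+o_p(1)$. We have $x_S=x_{S-}$ and $M^k_{S-}=\mathbb E^{\mathbb Q}[M^k_S\mid\mathcal F_{S-}]$. Therefore

$$e^{-i\xi x_S}M^k_{S-}=\mathbb E^{\mathbb Q}[e^{-ac_S}\mid\mathcal F_{S-}]+o_p(1).$$

Taking logarithms, we obtain

$$\Delta V_S=\Delta c_S+\chi(a)+o_p(1),\qquad\chi(a)=\frac1a\log\mathbb E^{\mathbb Q}[e^{-a\Delta c_S}\mid\mathcal F_{S-}].\tag{6.7}$$

By (6.6), $\chi(a)\to0$ in probability. The function $\chi$ is nondecreasing. For $u=1$ we have $a\le1$, so $\chi(1)\ge0$. For $u=2$ we have $a\ge2$, so $\chi(2)\le0$. Thus

$$\mathbb E^{\mathbb Q}[(e^{-\Delta c_S}-1)^2\mid\mathcal F_{S-}]=e^{2\chi(2)}-2e^{\chi(1)}+1\le0,$$

and $\Delta c_S=0$.

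Now let $\mathcal J$ be a countable union of graphs of predictable times that exhausts the accessible jumps of $V$. Then $\widetilde V=V-\int\mathbf 1_{\mathcal J}\,dV$ is a quasi-left-continuous semimartingale. As $\Delta c=0$ on $\mathcal J$, the quantity $[V-\widetilde V]_1$ is bounded by the sum in (6.6). Hence $\rho_1(\widetilde V-c)\to0$. ∎

*Proof that (d) implies (a).* This is a completeness property; compare Bertoin (1986) for the square-integrable case. Stop all processes at time 1 and assume $Y^m_0=0$. After passing to a subsequence, $E^j=Y^{j+1}-Y^j$ satisfies $\mathbb P([E^j]_1>4^{-j})\le2^{-j}$.

Let $S_j$ be the first time at which $[E^j]$ exceeds $4^{-j}$, and let $\widetilde E^j$ be $E^j$ stopped strictly before $S_j$. This process is quasi-left-continuous, with $[\widetilde E^j]_1\le4^{-j}$. So $\widetilde E^j=H^j+B^j$, where $B^j$ is continuous and of finite variation, and $H^j$ is a quasi-left-continuous martingale with $[H^j]_1\le4^{-j}$. Put

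$$Y=Y^1+\sum_jH^j+\sum_j(E^j-\widetilde E^j).$$

The first series converges in the space of square-integrable martingales. The second agrees with its first $m-1$ terms before the time $\inf_{j\ge m}S_j$, which is a.s. infinite for large $m$ by the Borel–Cantelli lemma. Hence $Y$ is a quasi-left-continuous semimartingale. Moreover,

$$Y-Y^m=-\sum_{j<m}B^j+\sum_{j\ge m}H^j+\sum_{j\ge m}(E^j-\widetilde E^j),$$

so $\rho_1(Y-Y^m)\le2^{2-m}$. Subadditivity gives $\rho_1(c-Y)=0$. ∎

### 6.3. Proof of Theorem 3.2

It suffices to compare $\mathbb Q$ with $\mathbb Q_0=(\mathbb Q+\mathbb Q')/2$. In this proof, expectations, brackets, $x^c$ and $M^k$ all refer to $\mathbb Q_0$. The density process $Z$ of $\mathbb Q$ with respect to $\mathbb Q_0$ satisfies $Z\le2$ and $\inf_{t\le2}Z_t>0$. As in (6.3), $d\langle x^c,Z\rangle=Z_-\theta\,dt$ with $\theta\in L^2[0,2]$.

We apply Proposition 6.1 under $\mathbb Q$ with

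$$G^k_t=M^k_t\,e^{i\xi\bar\theta_k(\tau_k-t)}.$$

On $\Omega_\kappa$, the process $U^k$ is then the difference of the two estimators. It remains to bound $|M^k|$ from below and to show that $\delta\to0$. We treat even $k$, for which the intervals $[s_k,\tau_k)$ are disjoint. Odd $k$ are handled in the same way.

*Lower bound.* Fix $\epsilon>0$. Let $S$ be the infimum of the times $t$ at which $\big||M^k_t|-e^{-a_k(t)c_t}\big|>\epsilon$, where $k$ is determined by $t\in[s_k,\tau_k)$. By right-continuity, this difference is at least $\epsilon$ at $S$ when $S<\infty$.

Apply Lemma 6.3(i) at $S$ and the corresponding $\tau_k$, replacing both times by 2 on $\{S=\infty\}$. It gives $\mathbb Q_0(S<\infty)\to0$. With probability tending to one, therefore, all $|M^k|$ stay above $e^{-u^2c^*}-\epsilon$.

*Drift.* Fix $K$, take $X$ from Lemma 6.3(ii), and put

$$H^k_t=M^k_t-M^k_{s_k}-i\xi\int_{s_k}^tM^k_-\,dX.$$

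The $\mathbb Q$-drift of $M^k$ is $\int Z_-^{-1}d\langle M^k,Z\rangle$. On $\{c^*\le K\}$, it follows that

$$|dD^k_t|\le Z_{t-}^{-1}|d\langle H^k,Z\rangle_t|+\xi|\theta_t-\bar\theta_k|\,dt.$$

Lemma 6.2(i) disposes of the last term.

Let $p_t=\mathbb E_t[|H^k_{\tau_k}-H^k_t|^2]$ for $t\in[s_k,\tau_k)$, and now let $S=\inf\{t:p_t>\epsilon\}$. By right-continuity and Lemma 6.3(ii),

$$\mathbb Q_0(S<\infty,\,c^*\le K)\le\epsilon^{-1}\mathbb E[p_S\mathbf 1_{\{S<\infty,\,c_S\le K\}}]\to0.$$

The martingales $H^k$ stopped at $S$ satisfy the hypothesis of Lemma 6.4. Hence

$$\sum_{k\text{ even}}\mathbb E\Big[\Big(\int_{I_k\cap[0,S]}|d\langle H^k,Z\rangle|\Big)^2\Big]\le4\epsilon\,\mathbb E[Z_2^2]\le16\epsilon.$$

Letting $T\to0$, then $\epsilon\to0$ and then $K\to\infty$, we conclude that $\delta\to0$ in probability. ∎

## 7. Proofs for Sections 4 and 5

*Proof of Corollary 4.1.* By the Cauchy–Schwarz inequality, the left-hand side is at most

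$$C\,RV_\pi(V-c)^{1/2}\big(1+RV_\pi(V-c)+RV_\pi(c)+RV_\pi(x)\big)^{1/2}.$$

Both $RV_\pi(c)$ and $RV_\pi(x)$ are bounded in probability, so Theorem 3.1 applies. By the lower bound in Section 6.3, the $|M^k|$ are uniformly bounded away from zero in probability. Observation errors therefore perturb (2.2) in a Lipschitz manner, which gives the last assertion. ∎

*Proof of Theorem 4.2.* We work under $\mathbb Q$ and write $d\langle x,c\rangle=\ell_t\,dt$. Take stopping times $T_m\uparrow\infty$ before which $c\ge1/m$ and the characteristics of $c$ are bounded. For $K\ge1$, let $S=T_m\wedge\inf\{t:c_t\ge K\}$. Set $\ell=0$ from $S$ on, so that $\ell$ is bounded.

Let $\widetilde c$ be a smooth truncation of $c$ that equals $c$ when $1/m\le c\le K$ and satisfies $1/(2m)\le\widetilde c\le(c\wedge K)+1$. Below, $C$ may depend on $m$ and $K$, whereas $C_0$ is an absolute constant.

*Step 1: approximating the put prices.* Let $X_t=x_t-x_{s_k}$ and $\theta=\tau_k-t$. For a function $f$ of the log-strike $y\in[-1,1]$, put

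$$\|f\|^2=\int_{-1}^1\big(T^{-3/2}f^2+T^{-1/2}f'^2\big)dy,\qquad|f|_*=\|f\|+\|f'\|_\infty.$$

Then $\|f\|_\infty^2\le2T\|f\|^2$.

In this proof, $M^k_t(y)=\mathbb E_t[(e^y-e^{X_{\tau_k}})^+]$. This is a martingale with values in the Hilbert space defined by $\|\cdot\|$. Let $P(X,w,y)$ be the Black–Scholes put price with total variance $w$. With $\phi$ the standard normal density,

$$\partial_wP=\tfrac12(\partial_X^2-\partial_X)P=\frac{e^y}{2\sqrt w}\,\phi\Big(\frac{X-y}{\sqrt w}-\frac{\sqrt w}2\Big).$$

Differentiating this formula gives, for $p\ge1$, $q\ge0$ and $1/(2m)\le w/\theta\le K+1$,

$$|\partial_X^q\partial_w^pP|_*\le C\theta^{-p-q/2}.\tag{7.1}$$

Define

$$G^k_t(y)=\big(P+\tfrac12\bar\ell_k\theta^2\partial_X\partial_wP\big)(X_t,\theta\widetilde c_t,y),\qquad R^k=M^k-G^k.$$

Then $R^k_{\tau_k}=0$. By Itô's formula, the drift density $d^k_t$ of $G^k$ before $S$ is

$$\theta(\ell_t-\bar\ell_k)\partial_X\partial_wP+\tfrac12\ell_t\bar\ell_k\theta^3\partial_X^2\partial_w^2P$$

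plus the terms generated by the characteristics of $\widetilde c$. The latter are controlled by the first two derivatives of $G^k$ in $\widetilde c$. So (7.1) yields

$$|d^k_t|_*\le C\big(1+|\ell_t-\bar\ell_k|\,\theta^{-1/2}\big).$$

Applying Hölder's inequality to the integral and then to the sum, we get

$$\sum_k\Big(\int_{I_k\cap[0,S)}|d^k_t|_*\,dt\Big)^2\le CT+C\Big(\sum_k\int_{I_k}|\ell_t-\bar\ell_k|^3dt\Big)^{2/3}.\tag{7.2}$$

The right-hand side is bounded, and it tends to zero by Lemma 6.2(i).

*Step 2: the error at time $S$.* Suppose $s_k\le S<\tau_k$, and let $f(y)=M^k_S(y)-(e^y-e^{X_S})^+\ge0$. On $[-1,1]$ we have $|f'|\le e$. Both $\|f\|_\infty$ and $\int_{-1}^1|f'|$ are at most

$$e\,\mathbb E_S|x_{\tau_k}-x_S|\le C_0\sqrt T\,\mathbb E_S[1+c^*].$$

Tanaka's formula and the occupation formula give

$$\int_{\mathbb R}e^{-y}f(y)\,dy=\tfrac12\mathbb E_S\Big[\int_S^{\tau_k}c_t\,dt\Big].$$

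Hence $|f|_*\le C_0\mathbb E_S[1+c^*]$. The same argument applies to the Black–Scholes price, and the correction term in $G^k$ is bounded by (7.1). Therefore

$$|R^k_S|_*\le C_0\mathbb E_S[1+c^*]+C\sqrt T.$$

Put $\zeta_k=\int_{I_k\cap[0,S)}|d^k_t|_*\,dt+|R^k_S|_*\mathbf 1_{\{s_k\le S<\tau_k\}}$. With (7.2), we obtain

$$\limsup_{T\to0}\sum_k\mathbb E[\zeta_k^2]\le C_0\,\mathbb E[(1+c^*)^2\mathbf 1_{\{S\le2\}}].\tag{7.3}$$

*Step 3: the moving strike.* Define $\widetilde R$ and $\widetilde D$ as in the proof of Proposition 6.1. Then $\widetilde R_t=\mathbb E_t[\widetilde R_{\tau_k}+\widetilde D_{\tau_k}-\widetilde D_t]$, so $|\widetilde R_t|_*\le\mathbb E_t[\zeta_k]$. If $KT\le1$, the stopped process $x^S$ satisfies $\mathbb E_{t^k_j}[\sum_{i>j}(\Delta^k_ix^S)^2]\le3KT$. Doob's inequality, orthogonality and summation by parts give, as before,

$$\mathbb E\Big[\sup_t\|\widetilde R_t\|^2+\sum_i\|\Delta^k_i\widetilde R\|^2+\sum_i|\widetilde R_{t^k_{i-1}}|_*^2\frac{(\Delta^k_ix^S)^2}T\Big]\le C_0K\,\mathbb E[\zeta_k^2].\tag{7.4}$$

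With probability tending to one, $|X|\le1$ on all windows. On that event, $\varrho^k_t=T^{-1/2}R^k_t(X_t)$ satisfies $|\varrho^k_t|\le\sqrt2\|R^k_t\|$ and

$$|\Delta^k_i\varrho^k|\le\sqrt2\,\|\Delta^k_iR^k\|+|R^k_{t^k_{i-1}}|_*\,|\Delta^k_ix|/\sqrt T.$$

On $\{S>2\}$, the process $\varrho^k$ does not depend on $m$ or $K$. In (7.3) and (7.4), let $T\to0$, then $m\to\infty$ and then $K\to\infty$. The moment condition gives $K\,\mathbb E[(1+c^*)^2\mathbf 1_{\{c^*\ge K\}}]\to0$. Thus, uniformly over sampling schemes,

$$\sum_k\Big(\sup_{[s_k,s_{k+1}]}|\varrho^k|^2+\sum_i|\Delta^k_i\varrho^k|^2\Big)\stackrel{\mathbb P}{\longrightarrow}0.\tag{7.5}$$

*Step 4: inversion.* Let $\Pi(w)=P(0,w,0)$. The at-the-money put price divided by the spot price equals $\Pi(\theta c_t)+\sqrt T\varepsilon^k_t$, where

$$\varepsilon^k_t=e^{-X_t}\varrho^k_t+T\,\bar\ell_k\,\frac{(\theta/T)^{3/2}\phi(\sqrt{\theta c_t}/2)}{8\sqrt{c_t}}.$$

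The realized variances of the semimartingales $x$ and $c$ are bounded in probability, uniformly over sampling schemes. So (7.5) also holds for $\varepsilon^k$.

The function $\Pi$ is a smooth odd function of $\sqrt w$ with nonzero derivative at zero. Consequently,

$$\Sigma^k_t-c_t=\varepsilon^k_t\,\Upsilon_T(\theta/T,c_t,\varepsilon^k_t),$$

where $\Upsilon_T$ and its first derivatives are bounded on compact subsets of $[1,2]\times(0,\infty)\times\mathbb R$, uniformly in small $T$. The theorem follows from (7.5) for $\varepsilon^k$. ∎

*Proof of Theorem 4.3.* Put

$$G^k_t=\exp\Big(i\xi x_t-a_k(t)c_t+\int_t^{\tau_k}\Phi_{s_k}(\xi,a_k(s))\,ds\Big).$$

We have $\Re\Phi_t(\xi,a)=-\int(1-\cos\xi z)e^{-ay}\,\bar\nu_t(dz,dy)\in[-C\xi^r,0]$. Hence $C^{-1}\le|G^k|\le1$. Itô's formula gives

$$|dD^k_t|\le\big(|\Phi_t(\xi,a_k(t))-\Phi_{s_k}(\xi,a_k(t))|+C\big)dt.$$

By (6.2), $\mathbb E^{\mathbb Q}[\delta]\le CT(\xi^{2r}T+1)\le CT^{2-r}$. Moreover,

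$$-\frac{\log|G^k_t|}{a_k(t)}=c_t-\frac2{\xi^2}\int_0^1\Re\Phi_{s_k}(\xi,va_k(t))\,dv.$$

The time derivative of the last term is bounded by $C\int(1-\cos\xi z)|y|\,\bar\nu_{s_k}(dz,dy)$. By the Cauchy–Schwarz inequality, this is at most $C\xi^{r/2}$. The squared increments of that term therefore sum to at most $C\Delta_nT^{-r/2}$. Proposition 6.1 completes the proof. ∎

*Proof of Theorem 5.1.* If the integral is finite, Assumption 2 holds with $\nu'=\nu$, and Theorem 3.1 applies. Suppose instead that $\int_{(0,1]}z\,F(dz)=\infty$. Divergence on the negative side is treated in the same way.

*Step 1: construction.* For an interval $B_j\subset(0,1]$ bounded away from zero, put

$$m_j=\int_{B_j}(e^z-1)F(dz),\qquad\psi_j(\xi)=\int_{B_j}\big(e^{i\xi z}-1-i\xi(e^z-1)\big)F(dz).$$

Then $|\psi_j(\xi)+i\xi m_j|\le2F(B_j)$ and $|\psi_j(\xi)|\le C(1+\xi^2)\int_{B_j}z^2F(dz)$.

Choose $B_1,T_1,B_2,T_2,\dots$ in this order, with disjoint $B_j$ approaching zero, such that $1/T_{j+1}$ is a multiple of $2/T_j$ and

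$$m_j\ge j,\qquad\sqrt{T_j}\Big(m_j+\sum_{l\le j}F(B_l)\Big)\le\frac1j,\qquad\sum_{l>j}|\psi_l(u/\sqrt{T_j})|\le T_j.\tag{7.6}$$

The last condition is met by placing all later intervals close enough to zero.

Let $\mathbb F$ be generated by independent Brownian motions $W,W'$ and an independent Poisson random measure $\mathfrak p$ with intensity $dt\,F(dz)$. On the grid with $T=T_j$, put

$$\kappa_k=\operatorname{sign}(W'_{s_k+T/2}-W'_{s_k}),\qquad\chi_k=W_{s_{k+1}}-W_{s_k+T/2}.$$

Let $\lambda^j=\mathbf 1_{\{\kappa_k\chi_k>0\}}$ on $(s_{k+1},s_{k+2}]$, and $\lambda^j=0$ on $[0,T]$. With $\lambda(t,z)=\sum_j\lambda^j_t\mathbf 1_{B_j}(z)$, define

$$dx_t=dW_t-\tfrac12dt+\int z\lambda(t,z)\big(\mathfrak p(dt,dz)-dt\,F(dz)\big)-\int(e^z-1-z)\lambda(t,z)F(dz)\,dt.$$

Then $c\equiv1$, $\nu_t\le F$, Assumption 1 holds, and $e^x$ is a martingale.

*Step 2: the option prices.* Fix $T=T_j$. Call $k$ *good* if $s_{k+1}$ is not on the grid of $T_{j-1}$. At least half of the indices are good. For these, each $\lambda^l$ with $l<j$ is constant on $(s_k,\tau_k]$ and known at $s_k$.

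Let $k$ be good and $t\in[s_k,s_k+T/2]$. Conditioning on the Brownian paths shows that $|M^k_t|=e^{b_t}|H_t|$. Here $b$ has Lipschitz paths and tends to zero uniformly by (7.6), and

$$H_t=\mathbb E_t\big[\exp\big(i\xi(W_{\tau_k}-W_{s_k})+T\psi_j(\xi)\mathbf 1_{\{\kappa_k\chi_k>0\}}+\eta\big)\big],\qquad\eta=\sum_{l>j}\psi_l(\xi)\int_{I_k}\lambda^l_s\,ds.$$

Let $H^0$ be the same martingale with $\eta=0$. Both martingales are continuous and bounded by one, and $|H-H^0|\le2T^2$.

Put $q^k_t=\mathbb E_t[\kappa_k]$ and $\mu=\mathbb E[\sin(\xi|\chi_k|)]$. With $v=u/\sqrt2$, we have $\mu=\sqrt{2/\pi}\,e^{-v^2/2}\int_0^ve^{s^2/2}ds>0$. By independence,

$$|H^0_t|=e^{-\xi^2(s_k+T/2-t)/2-u^2/2}\,|z_0+z_1q^k_t|,$$

where $z_0=e^{-u^2/4}(1+e^{T\psi_j(\xi)})/2$ and $z_1=i\mu(e^{T\psi_j(\xi)}-1)/2$. By (7.6),

$$z_0\to e^{-u^2/4},\qquad z_1=\tfrac12\mu um_j\sqrt T(1+o(1)),\qquad z_1\to0.$$

*Step 3: the quadratic variation.* For large $j$, both $H$ and $H^0$ are bounded away from zero on the half-window. There, the quadratic variation of $\log|H^0|$ is

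$$\int\Big(\Re\frac{z_1}{z_0+z_1q^k}\Big)^2d\langle q^k\rangle\ge C^{-1}m_j^2T\,\langle q^k\rangle_{s_k+T/2}.$$

The quadratic variation of $\log|H|-\log|H^0|$ has expectation at most $CT^4$.

The variables $\langle q^k\rangle_{s_k+T/2}$ are i.i.d. with mean one, and their law does not depend on $j$. Summing over good $k$ and using the law of large numbers, we find that $[V]_1\ge C^{-1}m_j^2$ with probability tending to one. In particular, (b) fails. ∎

*Proof of Proposition 5.2.* Choose $T_j$ with $T_{j+1}\le T_j/4$ and $\epsilon(T_j)\le8^{-j}$. Let $\beta_j$ be Bernoulli variables with means $2^{-j}$, independent of each other and of a Brownian motion $W$. Let the filtration reveal $\beta_j$ at time $T_j/2$.

Take a smooth $g\ge0$ supported in $(1,2)$ with $\int g=1$, and put

$$c_t=1+\sum_j\beta_jg(t/T_j),\qquad dx_t=\sqrt{c_t}\,dW_t-\tfrac12c_t\,dt.$$

Only finitely many $\beta_j$ are nonzero, so $c$ has smooth paths.

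Let $T=T_j$ and $a=a_0(T/2)$. Almost surely, for large $j$ we have $\beta_j=0$, and hence

$$|M^0_{T/2}|=e^{-a},\qquad|M^0_{T/2-}|\le e^{-a}\big(1-2^{-j}(1-e^{-u^2/2})\big).$$

Therefore $[V-c]_1\ge(\Delta V_{T/2})^2\ge C^{-1}4^{-j}$. ∎

## Appendix: Proof of Technical Results

*Proof of Lemma 6.2.* (i) The sum is at most $8\|\gamma\|_{L^2}^2$, and it tends to zero when $\gamma$ is continuous. The claim follows by density and (6.2).

(ii) By (6.2), it suffices to show that

$$m_T=\frac1{2T}\sum_k\int_{I_k}(A_t-A_{s_k})^2dt\stackrel{\mathbb P}{\longrightarrow}0,$$

where the sum may be restricted to $k$ of one parity.

On an extension of the space, let $\sigma_k$ be uniform on $I_k$, independent of each other and of $\mathcal F$. Put $Z_T=\sum_k(A_{\sigma_k}-A_{s_k})^2$. Given the $\sigma_k$, this is bounded by the realized variance of $A$ along a deterministic partition of mesh at most $2T$. So $Z_T\to0$ in probability.

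Given $\mathcal F$, the variable $Z_T$ has mean $m_T$ and variance at most $\omega_T^2m_T$, where $\omega_T$ is the modulus of continuity of $A$ at lag $2T$. By (2.1), $\omega_T\to0$. Chebyshev's inequality gives

$$\mathbb P(m_T>\epsilon)\le\mathbb P(Z_T>\epsilon/2)+\mathbb E[(4\omega_T^2/\epsilon)\wedge1]\to0.\qquad∎$$

*Proof of Lemma 6.3.* We first show that

$$\sup_{S\le t\le\tau}|c_t-c_S|\stackrel{\mathbb P}{\longrightarrow}0,\qquad\xi\big((x_\tau-x_S)-(x^c_\tau-x^c_S)\big)\stackrel{\mathbb P}{\longrightarrow}0.\tag{A.1}$$

If $S$ is fixed, the first statement is right-continuity. Otherwise it is the condition of Aldous (1978), which we verify as follows. The number of jumps of $c$ larger than $\epsilon$ in absolute value has a continuous compensator. By Lenglart's inequality, the probability of such a jump in $(S,\tau]$ tends to zero. For small $T$, a càdlàg path oscillates by at most $2\epsilon$ on every subinterval of $[0,2]$ of length at most $2T$ that contains no such jump.

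For the second statement, work first under $\mathbb P$ and put $\omega_T=\sup_{t\le2}\int(z^2\wedge T)\nu_t(dz)$, which tends to zero. There are three contributions.

- On $(S,\tau]$, the compensated jumps of absolute size at most $\sqrt T$ have predictable variation at most $2T\omega_T$. By Lenglart's inequality, they contribute $o_p(\sqrt T)$.
- The number of larger jumps has compensator at most $2\omega_T$, so with probability tending to one there are none.
- The remaining drift is at most $2T\sup_{t\le2}\big(|\alpha_t|+\int_{\sqrt T<|z|\le1}|z|\,\nu_t(dz)\big)$. By the Cauchy–Schwarz inequality, this is $O(T+\sqrt{T\omega_T})$.

A change of measure alters $x^c$ by $\int\theta\,dt$ with $\theta\in L^2[0,2]$. This is $o(\sqrt T)$ uniformly over intervals of length $2T$, so (A.1) holds under every measure in $\mathcal Q$.

On $[S,\tau]$, define the bounded martingale

$$\Gamma_t=\exp\big(i\xi(X_t-X_S)+\tfrac12\xi^2(\langle X\rangle_t-\langle X\rangle_S)\big),$$

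which satisfies $d\Gamma=i\xi\Gamma\,dX$. By (A.1), on $\{c_S\le K\}$,

$$e^{i\xi x_\tau}-e^{i\xi x_S-\xi^2(\tau-S)c_S/2}\,\Gamma_\tau\to0$$

in probability, and hence in $L^2$. Conditioning on $\mathcal F_S$ and letting $K\to\infty$ proves (i).

It also follows that the martingale $H=M-M_S\Gamma$ satisfies $H_\tau\to0$ in $L^2$ on $\{c_S\le K\}$. The variable in (ii) equals $H_\tau-i\xi\int_S^\tau H_-\,dX$. Since $\xi^2(\langle X\rangle_\tau-\langle X\rangle_S)\le2u^2(K+1)$, Doob's inequality and Itô's isometry give (ii). ∎

*Proof of Lemma 6.4.* Let $A=\langle Z\rangle-\langle Z\rangle_s$, $B=\langle H\rangle-\langle H\rangle_s$ and $E_t=\int_s^tA^{1/2}dB$. By the Kunita–Watanabe inequality,

$$\Big(\int_s^\tau|d\langle H,Z\rangle|\Big)^2\le E_\tau\int_s^\tau A^{-1/2}dA\le2A_\tau^{1/2}E_\tau.\tag{A.2}$$

For any stopping time $t$ with values in $[s,\tau]$,

$$E_\tau-E_t=A_t^{1/2}(B_\tau-B_t)+\int_{(t,\tau]}(B_\tau-B_{r-})\,dA_r^{1/2}.$$

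The predictable projection of $B_\tau-B_{r-}$ is the left limit of $\mathbb E_r[B_\tau-B_r]$, so it is at most $\epsilon$. Since $A$ is predictable, $\mathbb E_t[E_\tau-E_t]\le\epsilon\,\mathbb E_t[A_\tau^{1/2}]$.

For a predictable increasing process starting at zero, Garsia's lemma (Dellacherie and Meyer, 1982, VI.99) turns this bound into $\|E_\tau\|_{L^2}\le2\epsilon\|A_\tau^{1/2}\|_{L^2}$. The lemma follows from (A.2) and the Cauchy–Schwarz inequality. ∎
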